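\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathsf{A}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\DG}{\mathsf{D}_{\mathrm G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\fat}{\mathrm{fat}}
\allowdisplaybreaks

\begin{document}
\title{An Asymptotically Exact Single-Letter Bound\\ for Learning under Distribution Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\D_1(r)$ be the largest generalization error of an algorithm that extracts at most $r$ nats from $n$ training samples, whose distribution may differ from the test distribution. Masiha, Gohari, Yassaee and Aref bounded $\D_1(r)$ by a one-sample rate-distortion function, which can be too large by a factor of order $\sqrt r$. We show that a one-sample rate-distortion function with a Gaussian source gives $\D_1(r)$ with leading constant one. The error is $1/n$ times an entropy integral truncated at $r$. For sufficiently smooth losses it is $O(n^{-1}\log^4n)$ even when $r=\infty$. For every bounded loss and $1\le r\le n$, the worst cases of the two quantities under a KL constraint on the mismatch have ratio $1+O(\sqrt{r/n}\,\log^6(en/r))$, with a universal constant. The bound is therefore asymptotically exact whenever $r=o(n)$, and this range cannot be enlarged.
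\end{abstract}

\section{Introduction}
A predictor is often trained on one population and used on another. Suppose that a hospital fits a diagnostic rule to the records of $n$ patients, and that a second hospital wants to adopt it. The second hospital knows the family of candidate rules, and it knows that the chosen rule carries at most $r$ nats about the records. By how much can its own risk exceed the reported training risk? We look for an answer that does not require optimizing over datasets of size $n$ and that has the correct leading constant.

\textbf{Rate-distortion bounds:}
Mutual information bounds on the generalization error go back to \cite{RZ,XR}. Masiha, Gohari, Yassaee and Aref \cite{MGYA} observed that the exact answer $\D_1(r)$ is an $n$-letter rate-distortion function. Their main theorem bounds it by a single-letter function $\D_2(r/n)$. They raised the problem of the gap between the two, and narrowed it with auxiliary losses. Other upper bounds use $f$-divergences \cite{MGY}, lossy compression \cite{SGRS}, auxiliary distributions \cite{AMTR} or chaining \cite{AAV}. Two-sided estimates are more recent. They are available for Gaussian processes under an information constraint \cite{Liu1,Liu2,IMMSE} and for Bernoulli processes with a prescribed law of the index \cite{LZ}. Like generic chaining \cite{Tal}, they determine the value up to a constant factor.

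\textbf{Gaussian approximation:}
To obtain the constant one it is natural to replace the sample by a Gaussian vector. For a finite class $\W$, the Lindeberg argument of Chatterjee \cite{Cha} does this for the expected maximum of bounded sample averages, with error of order $(\log|\W|/n)^{2/3}$. Infinite classes are treated in \cite{CCK} by discretizing at one scale. The recent central limit theorems \cite{CCKK,LM} reach nearly parametric rates for maxima with unrestricted covariance. Their errors are governed by the logarithm of the number of coordinates and one overall bound on the summands. In our problem even an error of order $r/n$ would not suffice, since it can exceed $\D_1(r)$ as soon as $r\gg\sqrt n$.

\textbf{Results:}
We compare $\D_1(r)$ with a Gaussian single-letter function $\DG(r)$. In Theorem \ref{thm:main}, each scale of the loss class contributes to the error only through its own entropy, capped at $r$. From this we derive a relative error bound that needs no assumption on the complexity of the class (Theorem \ref{thm:rel} and Corollary \ref{cor:free}). For the distribution-free problem considered in \cite{MGYA}, it closes the gap up to a factor $1+o(1)$ for all $1\le r=o(n)$.

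Several ingredients of the proof are known. Lindeberg replacement in a soft maximum is from \cite{Cha}. Our soft maximum has one temperature for each scale, as in the nested logit model \cite{McF} and in multilevel entropic regularization \cite{AA}. Log-concavity of Gibbs weights and duality with a prescribed marginal are also used in Zhao's convex comparison theorem, as presented in \cite{BM}. The step we believe to be new is to view the Hessian of the smoothed soft maximum as a Markov generator on $\W$, and to split each sample into scales by a Littlewood--Paley decomposition built from its resolvents.

\textbf{Organization:}
Section \ref{sec:gen} states the approximation theorem and a lower bound on its error. Section \ref{sec:free} treats distribution-free bounds, and Section \ref{sec:further} treats unbounded losses. All proofs are in Section \ref{sec:proofs}.

\textbf{Notation and preliminaries:}
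Logarithms are natural and $D(\cdot\|\cdot)$ is the KL divergence. The letters $C,c$ denote positive universal constants that may change from line to line, and $j_+=\max\{j,0\}$. A standard Gaussian $\xi$ on a separable Hilbert space is given by i.i.d.\ $N(0,1)$ coordinates in an orthonormal basis. The Donsker--Varadhan inequality with linear test functions gives, for any $V$ jointly distributed with $\xi$,
\begin{equation}\label{eq:DV}
\E\big\|\E[\xi\mid V]\big\|^2\le 2I(V;\xi).
\end{equation}

\begin{lemma}[Pr\'ekopa \cite{Pre}]\label{lem:pre}
If $h$ is a bounded log-concave function on $\mathbb R^m$ and $G$ is a possibly degenerate Gaussian vector, then $x\mapsto\E h(x+G)$ is log-concave.
\end{lemma}

\begin{definition}
A function class $\mathcal F$ $\rho$-shatters a finite set $E$ if there is a function $h$ such that, for each $E'\subset E$, some $g\in\mathcal F$ satisfies $g\ge h+\rho$ on $E'$ and $g\le h$ on $E\setminus E'$. The largest size of such a set is $\fat_\rho(\mathcal F)$.
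\end{definition}

The next lemma is a special case of a theorem of Rudelson and Vershynin.

\begin{lemma}[{\cite[Theorem 4.4]{RV}}]\label{lem:RV}
There is a universal $c_0>0$ with the following property. Let $\mathcal F$ consist of functions bounded by $1$ on a set of at most $N$ points, and let $v=\fat_{c_0}(\mathcal F)$. Then $\mathcal F$ is covered by at most $\exp(Cv\log^2(e^2N/v))$ sup-norm balls of radius $1/4$ (by one ball if $v=0$).
\end{lemma}

\section{Generalization error under distribution mismatch}\label{sec:gen}
\subsection{Problem definition}
The instance space $\mathcal Z$ and the hypothesis space $\W$ are standard Borel. The loss $\ell:\W\times\mathcal Z\to\mathbb R$ is measurable and, until Section \ref{sec:further}, bounded. An algorithm $\A$ maps $S'=(Z'_1,\dots,Z'_n)\sim(\mu')^{\otimes n}$ to a random hypothesis $W'$, which is tested under $\mu$. Write $L_\mu(w)=\int\ell(w,z)\mu(dz)$ and
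\[
b(w)=L_\mu(w)-L_{\mu'}(w),\qquad f_w(z)=L_{\mu'}(w)-\ell(w,z).
\]
The expected difference between the test risk and the training risk is
\[
\gen(\mu,\mu',\A)=\E\Big[b(W')+\frac1n\sum_{i=1}^nf_{W'}(Z'_i)\Big].
\]
Fix a nonempty family $\mathcal M$ of laws on $\W$, by default all of them. In \eqref{eq:D12} and \eqref{eq:DG} the law of the hypothesis is required to lie in $\mathcal M$. Following \cite{MGYA}, with $Z'\sim\mu'$, let
\begin{equation}\label{eq:D12}
\D_1(r)=\sup_{I(W';S')\le r}\gen(\mu,\mu',\A),\qquad
\D_2(r)=\sup_{I(W;Z')\le r}\E[b(W)+f_W(Z')].
\end{equation}

\subsection{Upper and lower bounds on the generalization error}
The result to be improved is the following.

\begin{theorem}[{\cite[Theorem 2]{MGYA}}]\label{thm:old}
$\D_1(r)\le\D_2(r/n)$.
\end{theorem}

We keep a single letter but change the source. Let $\xi$ be a standard Gaussian on $L^2(\mu')$ and define
\begin{equation}\label{eq:DG}
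\DG(r)=\sup_{I(W;\xi)\le r}\E\Big[b(W)+\frac1{\sqrt n}\big\langle f_W,\E[\xi\mid W]\big\rangle\Big].
\end{equation}
This is finite by \eqref{eq:DV}. For finite $\W$ it is the supremum of $\E[b(W)+G_W/\sqrt n]$ subject to $I(W;G)\le r$, where $G$ is one centered Gaussian vector with the covariance of $(\ell(w,Z'))_{w\in\W}$. The sample size enters only as a scale factor in the distortion.

Let $\mathcal K$ be the convex hull of $\{f_w-f_{w'}:w,w'\in\W\}$. Let $H(\rho)\in[0,\infty]$ be the logarithm of the least number of closed sup-norm balls of radius $\rho$ that cover $\mathcal K$. It vanishes for $\rho\ge B:=\sup_{g\in\mathcal K}\|g\|_\infty$. Put
\[
\mathcal E(r)=\inf_{\alpha>0}\Big\{\alpha+\frac1n\int_0^\infty\min\{H(\rho),r\}\,\big(1+|\log(\rho/\alpha)|\big)^4\,d\rho\Big\}.
\]

\begin{theorem}\label{thm:main}
For every bounded loss, all $\mu,\mu',\mathcal M,n$ and every $r\ge1$,
\[
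|\D_1(r)-\DG(r)|\le C\,\mathcal E(r).
\]
In particular, $\gen(\mu,\mu',\A)\le\DG(r)+C\mathcal E(r)$ whenever $I(S';\A(S'))\le r$ and the output law lies in $\mathcal M$.
\end{theorem}

The proof is in Sections \ref{pf:main} and \ref{pf:key}.

\begin{remark}
If $\mathcal E(\infty)<\infty$, the theorem holds at $r=\infty$ with $\DG(\infty)=\lim_r\DG(r)$. Indeed, $\W$ then splits into finitely many cells on which $f_w$ varies by an arbitrarily small amount in sup norm. Redrawing $W'$ within its cell keeps its law and makes the information finite, so $\D_1(\infty)=\lim_r\D_1(r)$. Applied to $-\ell$, the theorem also evaluates the sharpest lower bound $\D_3(r,\mathcal M)$ of \cite{MGYA}.
\end{remark}

\begin{example}\label{ex:holder}
Let all the functions $\ell(w,\cdot)$ lie in the unit ball of the H\"older space $C^s([0,1]^d)$. Then $H(\rho)=O(\rho^{-d/s})$ \cite{KT}. For all $\mu,\mu'$, with constants depending only on $s$ and $d$,
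\[
|\D_1(r)-\DG(r)|=
\begin{cases}
O\big(n^{-1}\log^4(en)\big),& s>d,\ 1\le r\le\infty,\\
O\big(n^{-1}r^{1-s/d}\log^4(en/r)\big),& s<d,\ 1\le r\le n.
\end{cases}
\]
These follow by taking $\alpha=1/n$ and $\alpha=r^{1-s/d}/n$, respectively.
\end{example}

\subsection{Lower bound on the approximation error}
A scale $\rho$ that carries entropy of order $k$ can contribute $\rho k/n$ to the error, with either sign.

\begin{theorem}\label{thm:low}
Let $1\le k\le\min\{r,n\}$, $\mathcal Z=\{0,\dots,k\}$, $\W=\{0,1\}^k$ and $\ell(w,z)=\rho(1-w_z)$, where $w_0=0$ and $\rho>0$. For some pair $(\mu,\mu')$ we have $\D_1(r)-\DG(r)\ge\rho k/(250n)$. For another pair we have $\DG(r)-\D_1(r)\ge\rho k/(250n)$.
\end{theorem}

The proof is in Section \ref{pf:low}. On $k+1$ grid points, the H\"older ball contains such a cube with $\rho$ of order $k^{-s/d}$. Restricting $\mathcal M$ to laws on that cube shows that both rates in Example \ref{ex:holder} are optimal up to the logarithms.

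\section{Distribution-free bounds}\label{sec:free}
The entropy $H$ may be infinite even for simple classes, such as thresholds. It can be eliminated from the statement. Let
\[
\Gamma(r)=\sup_{\mu'}\ \sup_{I(W;\xi)\le r}\E\big\langle f_W,\E[\xi\mid W]\big\rangle,
\]
with no restriction on the law of $W$. Thus $\Gamma(r)/\sqrt n$ is the largest value of $\DG(r)$ without mismatch.

\begin{theorem}\label{thm:rel}
Let $1\le r\le n$ and $\varepsilon=C\sqrt{r/n}\,\log^6(en/r)$. For every bounded loss and all $\mu,\mu',\mathcal M$,
\[
|\D_1(r)-\DG(r)|\le\varepsilon\,\frac{\Gamma(r)}{\sqrt n}.
\]
\end{theorem}

The proof is in Section \ref{pf:rel}. The factor $\varepsilon$ does not depend on the loss, not even through its range.

In \cite{MGYA} the unknown distributions are removed by maximizing over all pairs with $D(\mu'\|\mu)\le\gamma$. Denote the resulting suprema, with $\mathcal M$ unrestricted, by $\overline\D_1(r,\gamma)$ and $\overline\D_{\mathrm G}(r,\gamma)$. Pairs with $\mu=\mu'$ are allowed, so $\overline\D_{\mathrm G}(r,\gamma)\ge\Gamma(r)/\sqrt n$. This gives the following.

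\begin{corollary}\label{cor:free}
For every bounded loss, every $\gamma\ge0$ and $1\le r\le n$,
\[
(1-\varepsilon)\,\overline\D_{\mathrm G}(r,\gamma)\le\overline\D_1(r,\gamma)\le(1+\varepsilon)\,\overline\D_{\mathrm G}(r,\gamma).
\]
\end{corollary}

Hence, when $r=o(n)$, no valid bound in terms of $\ell,n,r,\gamma$ improves on $(1+\varepsilon)\overline\D_{\mathrm G}(r,\gamma)$ by more than a factor $1+o(1)$.

\begin{example}
Take $\W=[0,1]$, $\mathcal Z=\{0,1\}$ and $\ell(w,z)=|w-z|$, as in \cite[Example 2]{MGYA}. For $r\ge1$ we have $\overline\D_{\mathrm G}(r,0)=1/\sqrt{2\pi n}$. For uniform $\mu=\mu'$ and $r=o(n)$ we have $\D_2(r/n)\sim\sqrt{r/(2n)}$. Theorem \ref{thm:old} therefore loses a factor asymptotic to $\sqrt{\pi r}$.
\end{example}

The range $r=o(n)$ is the largest possible.

\begin{theorem}\label{thm:range}
There is a $\{0,1\}$-valued loss such that $\overline\D_1(r,0)\le(1-cr/n)\,\overline\D_{\mathrm G}(r,0)$ and $\overline\D_{\mathrm G}(r,0)>0$ for all $1\le r\le n$.
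\end{theorem}

The proof is in Section \ref{pf:range}.

\section{Further ideas for unbounded losses}\label{sec:further}
Theorem \ref{thm:old} does not require boundedness. A bounded auxiliary loss lets us keep this generality for the upper bound. Superscripts indicate the loss in use.

\begin{corollary}\label{cor:aux}
Let $\ell$ be any loss for which the expectations exist. Let $\A$ have output law in $\mathcal M$ and $I(S';\A(S'))\le r$. Then, for every bounded $\tilde\ell$,
\[
\gen(\mu,\mu',\A)\le\DG^{\tilde\ell}(\max\{r,1\})+C\,\mathcal E^{\tilde\ell}(\max\{r,1\})+\D_2^{\ell-\tilde\ell}(r/n).
\]
\end{corollary}

The proof is in Section \ref{pf:aux}. The choice $\tilde\ell=0$ returns Theorem \ref{thm:old}. We do not claim a matching lower bound for unbounded losses, nor that the powers of the logarithms in Theorems \ref{thm:main} and \ref{thm:rel} are optimal.

\section{Proofs of the results}\label{sec:proofs}

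\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
Fix the law $\nu$ of the hypothesis. The term $\E b(W)$ is then the same in both problems. It suffices to compare the remaining terms, uniformly in $\nu$.

We may assume that $\W$ is finite. Indeed, $L^2(\mu')$ is separable, so there are finite-valued maps $q:\W\to\W$ for which $h(w,z)=f_w(z)-f_{q(w)}(z)$ has arbitrarily small norm $\delta$ in $L^2(\nu\otimes\mu')$. Replacing $f_w$ by $f_{q(w)}$ changes the Gaussian value by at most $\delta\sqrt{2r/n}$, by \eqref{eq:DV}. For the sample, $\sum_iI(W';Z'_i)\le r$ and the Donsker--Varadhan inequality give
\[
\pm\sum_i\E h(W',Z'_i)\le\theta^{-1}\big(r+n\log\E_{\nu\otimes\mu'}e^{\pm\theta h}\big).
\]
Since $h$ is bounded, the right side vanishes as $\delta\to0$ and then $\theta\to\infty$. After the replacement, both problems coincide with those for the finite variable $q(W)$. One direction is data processing, and for the other we draw $W$ from $\nu$ given $q(W)$. Passing to a subclass increases neither $H$ nor $\Gamma$.

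So let $\W$ be finite, with $\nu$ of full support and $B>0$ (the case $B=0$ is trivial). Let $X=(f_w(Z'))_w$, let $Y_k$ be a sum of $k$ independent copies of $X$, and let $G_w=\langle\xi,f_w\rangle$. For an integrable random vector $U$ in $\mathbb R^\W$ put
\[
\T_r(U)=\sup\{\E U_W:\ W\sim\nu,\ I(W;U)\le r\}.
\]
By data processing, the two values to be compared are $\T_r(Y_n)/n$ and $\T_r(\sqrt nG)/n$. For $\lambda>0$ let
\[
F_\lambda(x)=\lambda\log\sum_w\nu_we^{x_w/\lambda}=\max_p\{\langle p,x\rangle-\lambda D(p\|\nu)\},
\]
where $p$ ranges over probability vectors. This is convex in $x$ and nonincreasing in $\lambda$.

\begin{lemma}\label{lem:dual}
For $r>0$, $\ \T_r(U)=\inf_{\lambda>0,\,x}\{\lambda r+\E F_\lambda(x+U)-\langle\nu,x\rangle\}$.
\end{lemma}
\begin{proof}
Taking $p$ to be the law of $W$ given $U$ proves ``$\le$''. For fixed $\lambda$, the function $\E F_\lambda(x+U)-\langle\nu,x\rangle$ is unchanged by adding a constant vector to $x$, and is coercive modulo such vectors. At a minimizer, the kernel $\nabla F_\lambda(x+U)$ has mean $\nu$. The minimum is therefore at most $\sup_{u\ge0}\{\T_u(U)-\lambda u\}$. Mixing couplings shows that $u\mapsto\T_u(U)$ is concave, and it is nondecreasing. Take $\lambda$ to be a supergradient at $r$, or let $\lambda\downarrow0$ if that supergradient is zero.
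\end{proof}

Call $U$ and $U'$ \emph{$(\kappa,\eta)$-close} if
\[
\E F_{\lambda+\kappa}(x+U)\le\E F_\lambda(x+U')+\eta\qquad\text{for all }\lambda>0,\ x\in\mathbb R^\W,
\]
and the same holds with $U$ and $U'$ exchanged. By Lemma \ref{lem:dual} this implies
\begin{equation}\label{eq:close}
|\T_r(U)-\T_r(U')|\le\kappa r+\eta .
\end{equation}

\begin{lemma}\label{lem:key}
Let $\alpha>0$ and $J\in\mathbb Z$. For $j\in\mathbb Z$ put $\rho_j=2^j\alpha$, $\Lambda_j=1+|j|$ and $H_j=H(\rho_j)$. Then $Y_n$ and $\sqrt nG$ are $(\kappa,\eta)$-close with
\[
\kappa=C\rho_J\Lambda_J^4,\qquad \eta=\kappa+Cn\alpha+C\sum_{j\ge J}\rho_j\Lambda_j^4H_j .
\]
\end{lemma}

Let $J$ be the least integer with $H_J\le r$. Since $r\ge1$ and $H_{J-1}>r$,
\[
\kappa r+\eta\le Cn\alpha+C\sum_{j\in\mathbb Z}\rho_j\Lambda_j^4\min\{H_j,r\}.
\]
We have $H\ge H_j$ on $[\rho_{j-1},\rho_j]$, so the sum is at most a constant times the integral in $\mathcal E(r)$. With \eqref{eq:close} this proves the theorem. \qed

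\subsection{Proof of Lemma \ref{lem:key}}\label{pf:key}
Let $J'$ be the least integer $j\ge J$ with $\rho_j\ge B$. Since $\mathcal K$ is symmetric, $H_j\ge\log2$ for $J\le j<J'$. We write $\partial_X$ for the derivative in the direction of an arbitrary value $(f_w(z))_w$ of $X$.

\medskip\noindent\textbf{Step 1: one temperature for each scale.}
Fix $w_0$. For $J\le i<J'$, assign each $w$ to a ball that contains $f_w-f_{w_0}$ in an optimal $\rho_i$-cover of $\mathcal K$. Let $\mathcal P_j$ be the common refinement of the resulting partitions over $j\le i<J'$. Set $\mathcal P_{J'}=\{\W\}$, and let $\mathcal P_{J-1}$ consist of the singletons. For $j\ge J$ we have $\log|\mathcal P_j|\le\sum_{i\ge j}H_i$, and $X_w$ varies by at most $2\rho_j$ on each cell of $\mathcal P_j$.

Let $\mathrm{Ent}_j(p)$ be the Shannon entropy of $\mathcal P_j$ under $p$. Put $\theta_j=16\rho_j\Lambda_j^2$ and
\[
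\Phi_\lambda(x)=\max_p\Big\{\langle p,x\rangle-\lambda D(p\|\nu)+\sum_{J\le j<J'}\theta_j\mathrm{Ent}_j(p)\Big\}.
\]
Since $\sum_{j\le i}\theta_j\le C\theta_i$,
\begin{equation}\label{eq:cost}
F_\lambda\le\Phi_\lambda\le F_\lambda+C\sum_{j\ge J}\rho_j\Lambda_j^2H_j .
\end{equation}

Assume from now on that $\lambda\ge\theta_{J-1}$. For $J-1\le i<J'$ set $\lambda_i=\lambda+\sum_{J\le j\le i}\theta_j$, so that $\lambda_i\ge\theta_i$. The objective above equals $\langle p,x+\lambda\log\nu\rangle+\sum_i\lambda_i(\mathrm{Ent}_i-\mathrm{Ent}_{i+1})$. Maximizing over the conditional laws one level at a time gives the recursion
\[
\Phi^{J-1}_{\{w\}}=x_w+\lambda\log\nu_w,\qquad
\Phi^{i+1}_{E}=\lambda_i\log\sum_{E'\in\mathcal P_i,\,E'\subset E}\exp\big(\Phi^i_{E'}/\lambda_i\big),\qquad \Phi_\lambda=\Phi^{J'}_\W .
\]
Write $\Phi^i_w$ for the function attached to the level-$i$ cell of $w$. The maximizer is $\pi=\nabla\Phi_\lambda$, and
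\begin{equation}\label{eq:pi}
\log\pi_w=\sum_{i=J-1}^{J'-1}\frac{\Phi^i_w-\Phi^{i+1}_w}{\lambda_i}.
\end{equation}
Each $\Phi^i_w$ is convex and nondecreasing in $x$. For $i\ge J$ its total coefficient in \eqref{eq:pi} is nonpositive, because $\lambda_i$ increases with $i$. Hence $\pi_w$ is log-concave, and it is nonincreasing in $x_v$ for $v\ne w$.

The derivative $\partial_X\Phi^i_E$ is an average of the $X_v$ with $v\in E$. The second derivative $\partial_X^2\Phi^{i+1}_E$ is an average of the $\partial_X^2\Phi^i_{E'}$, plus $1/\lambda_i$ times a variance of the $\partial_X\Phi^i_{E'}$. That last term is at most $\rho_{i+1}^2/\lambda_i\le\rho_i/4$. By induction, $0\le\partial_X^2\Phi^i_E\le\rho_i/4$. Since $\sum_i2\rho_{i+1}/\lambda_i\le\frac14\sum_{i\in\mathbb Z}\Lambda_i^{-2}<1$, we obtain, at every point,
\begin{equation}\label{eq:score}
|\partial_X\log\pi_w|\le1,\qquad \partial_X^2\log\pi_w\ge-1 .
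\end{equation}

For $U=X$ and for $U=G$ it follows that $\pi_w(y)\le e\,\E\pi_w(y+U)$. For $G$ this uses Jensen's inequality and
\[
\E\log\pi_w(y+G)-\log\pi_w(y)=\tfrac12\int_0^1\E\,\partial_X^2\log\pi_w(y+\sqrt uG)\,du\ge-\tfrac12 .
\]
If two probability vectors satisfy $p\le ep'$, then
\[
D(p\|\nu)\le e\sum_wp'_w\big(1+(\log(p'_w/\nu_w))_+\big)\le e\big(2+D(p'\|\nu)\big).
\]
By convexity of the divergence we conclude that
\begin{equation}\label{eq:KL}
D(\pi(y)\|\nu)\le e\big(2+\E D(\pi(y+U)\|\nu)\big),\qquad U\in\{X,G\}.
\end{equation}

\medskip\noindent\textbf{Step 2: a Markov generator.}
In Steps 2--4, fix $t\ge0$ and $y\in\mathbb R^\W$. Bounds with $t$ in a denominator are read as $+\infty$ when $t=0$. Let
\[
\Psi(x)=\E\Phi_\lambda(x+\sqrt tG),\qquad a(x)=\nabla\Psi(x)=\E\pi(x+\sqrt tG),\qquad a=a(y).
\]
By Lemma \ref{lem:pre}, each $a_w(\cdot)$ is log-concave. Define $\Delta=\mathrm{diag}(a)^{-1}\nabla^2\Psi(y)$, so that $(\Delta u)_w=\partial_u\log a_w(y)$.

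The matrix $\Delta$ is self-adjoint and positive semidefinite for the norm $\|u\|_a^2=\sum_wa_wu_w^2$. Its rows sum to zero and its off-diagonal entries are nonpositive. Thus $(\mathrm{Id}+\tau\Delta)^{-1}$ is a Markov kernel, reversible with respect to $a$, for every $\tau>0$. By \eqref{eq:score}, $\|\Delta X\|_\infty\le1$.

Given $\xi$, draw $W$ from $\pi(y+\sqrt tG)$. Then $W\sim a$, and Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E[\xi\mid W=w]=\sqrt t\sum_v\Delta_{wv}f_v .
\end{equation}
For a matrix $M$ put $v(M)=\E\|\Delta MX\|_a^2$. From \eqref{eq:DV} and \eqref{eq:ibp},
\begin{equation}\label{eq:vid}
v(\mathrm{Id})\le\min\{1,2\mathcal I/t\},\qquad\text{where }\ \mathcal I=\E D(\pi(y+\sqrt tG)\|\nu)\ge I(W;\xi).
\end{equation}

\medskip\noindent\textbf{Step 3: the Taylor remainder.}
Let
\[
\Rem(u)=\Psi(y+u)-\Psi(y)-\langle a,u\rangle-\tfrac12\langle u,\nabla^2\Psi(y)u\rangle .
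\]
It vanishes on constant vectors. Its gradient $R(u)$ has coordinates $R_w(u)=a_w(y+u)-a_w(1+s_w)$, where $s=\Delta u$. Log-concavity gives $0\le a_w(y+u)\le a_we^{s_w}$. Also $\sum_wR_w(u)=0$. Therefore
\begin{equation}\label{eq:R}
\|R(u)\|_1\le2\sum_wa_w(e^{s_w}-1-s_w),\qquad |R_w(u)|\le a_we^{|s_w|}.
\end{equation}

Suppose that the matrices $M,M'$ satisfy $\|(M-M')X\|_\infty\le\beta$ and $\|\Delta MX\|_\infty,\|\Delta M'X\|_\infty\le9$ for all values of $X$. We claim that, for $U\in\{X,G\}$ and $\Lambda\ge1$,
\begin{equation}\label{eq:link}
|\E\Rem(MU)-\E\Rem(M'U)|\le C\beta\big(\sqrt\Lambda\,(v(M)+v(M'))+e^{-4\Lambda}\big).
\end{equation}
The difference equals $\int_0^1\E\langle(M-M')U,R(M_\theta U)\rangle\,d\theta$, where $M_\theta=\theta M+(1-\theta)M'$. Each coordinate $s_w$ of $\Delta M_\theta U$ is either bounded by $9$ or centered Gaussian with variance at most $81$. In both cases $\E(e^{s_w}-1-s_w)\le C\E s_w^2$. Hence $\E\|R(M_\theta U)\|_1\le C(v(M)+v(M'))$.

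This bounds the contribution of the coordinates with $|((M-M')U)_w|\le4\beta\sqrt\Lambda$. The opposite event occurs only for $U=G$, and has probability at most $2e^{-8\Lambda}$ for each $w$. By the second bound in \eqref{eq:R} and H\"older's inequality with exponents $4,2,4$, it contributes at most $Ca_w\beta e^{-4\Lambda}$. Summing over $w$ proves \eqref{eq:link}.

\medskip\noindent\textbf{Step 4: splitting a sample into scales.}
For $J\le j<J'$ we construct a matrix $M_j$ such that
\begin{equation}\label{eq:M}
\|X-M_jX\|_\infty\le4\rho_j\Lambda_j,\qquad\|\Delta M_jX\|_\infty\le9,\qquad v(M_j)\le C\Big(\frac{\Lambda_jH_j}t+4^{-j_+}\Big).
\end{equation}
Put $\rho=\rho_j$ and $m=j_+$. For $0\le l\le m$ let
\[
\tau_l=2^l\rho,\qquad P_l=(\mathrm{Id}+\tau_l\Delta)^{-1},\qquad V_l=X-P_lX=\tau_lP_l\Delta X .
\]
The $w$-th coordinate of $V_l$ is $g_w(Z')$, where $g_w=f_w-\sum_vP_l(w,v)f_v$ belongs to $\mathcal K$. Assign to $w$ the index $\iota(w)$ of a ball that contains $g_w$ in an optimal $\rho$-cover of $\mathcal K$. Let $\bar V_l$ be obtained by averaging the coordinates of $V_l$, with weights $a$, over each level set of $\iota$. Then $\bar V_l$ is a linear function of $X$, and
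\begin{equation}\label{eq:V}
\|V_l-\bar V_l\|_\infty\le2\rho,\qquad \E\|\bar V_l\|_a^2\le2\tau_l^2H_j/t .
\end{equation}
The first bound holds by construction. For the second, draw $\hat W$ from $P_l(W,\cdot)$, with $W$ as in Step 2. Reversibility and \eqref{eq:ibp} give $\hat W\sim a$ and $\E[\xi\mid\hat W=w]=\sqrt t\,g_w/\tau_l$. Now apply \eqref{eq:DV} to $\iota(\hat W)$, whose entropy is at most $H_j$.

Let $Q_l=(P_l+P_{l+1})P_{l+1}$. The identity $P_l-P_{l+1}=\tau_l\Delta P_lP_{l+1}$ gives $(P_l^2-P_{l+1}^2)X=Q_lV_l$. We can therefore define $M_j$ by either of two equal expressions:
\begin{equation}\label{eq:two}
M_jX=P_0^2X-\sum_{l<m}Q_l(V_l-\bar V_l)=P_m^2X+\sum_{l<m}Q_l\bar V_l .
\end{equation}
We have $X-P_0^2X=(\mathrm{Id}+P_0)V_0$ and $\|V_0\|_\infty\le\rho$. As operators on $\ell_\infty$, $Q_l$ has norm at most $2$, and $\Delta Q_l=(P_l+P_{l+1})(\mathrm{Id}-P_{l+1})/\tau_{l+1}$ has norm at most $2/\tau_l$. The first expression in \eqref{eq:two} thus gives
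\[
\|X-M_jX\|_\infty\le2\rho+4m\rho,\qquad\|\Delta M_jX\|_\infty\le1+\sum_l4\rho/\tau_l\le9 .
\]

For $v(M_j)$ we use the second expression. Since $\Delta P_m^2X=P_mV_m/\tau_m$, \eqref{eq:V} gives $\E\|\Delta P_m^2X\|_a^2\le4H_j/t+8\cdot4^{-m}$. On an eigenvector of $\Delta$ with eigenvalue $\sigma$, the operator $\tau_l\Delta Q_l$ multiplies by a number between $0$ and $\min\{2\tau_l\sigma,1/(\tau_l\sigma)\}$. The squares of these numbers sum over $l$ to at most $C$. The Cauchy--Schwarz inequality in each eigendirection yields
\[
\E\Big\|\sum_{l<m}\Delta Q_l\bar V_l\Big\|_a^2\le C\sum_{l<m}\tau_l^{-2}\,\E\|\bar V_l\|_a^2\le CmH_j/t .
\]
This proves \eqref{eq:M}.

\medskip\noindent\textbf{Step 5: replacing the samples.}
Set $M_{J-1}=\mathrm{Id}$ and $M_{J'}u=\langle a,u\rangle\mathbf 1$. Then $\|X-M_{J'}X\|_\infty\le\rho_{J'}$, $\Delta M_{J'}=0$ and $\Rem(M_{J'}u)=0$.

The first two moments of $X$ and $G$ agree, so $\E\Psi(y+X)-\E\Psi(y+G)=\E\Rem(X)-\E\Rem(G)$. Apply \eqref{eq:link} to the pairs $(M_{j-1},M_j)$ for $J\le j\le J'$, with $\beta=C\rho_j\Lambda_j$ and $\Lambda=\Lambda_j$. We use \eqref{eq:vid}, \eqref{eq:M}, the bound $v(M_j)\le81$, and
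\begin{equation}\label{eq:sum}
\sum_{j\in\mathbb Z}\rho_j\Lambda_j^4\,4^{-j_+}\le C\alpha .
\end{equation}
The result is
\begin{equation}\label{eq:one}
|\E\Psi(y+X)-\E\Psi(y+G)|\le C\alpha+C\sum_{J\le j<J'}\rho_j\Lambda_j^3\min\Big\{1,\frac{H_j}t\Big\}+C\rho_J\Lambda_J^3\min\Big\{1,\frac{\mathcal I}t\Big\}.
\end{equation}
With $t_j=1+n4^{-j_+}$, we have for $h\ge0$
\begin{equation}\label{eq:time}
\min\Big\{1,\frac ht\Big\}\le\frac{h+t_j}{t+t_j},\qquad\sum_{t=0}^{n-1}\frac1{t+t_j}\le\log(1+4^{j_+})\le2\Lambda_j .
\end{equation}

Let $U_k=x+Y_k+\sqrt{n-k}\,G$, with independent summands. Apply \eqref{eq:one} with $t=n-k$ and $y=x+Y_{k-1}$, and average over $Y_{k-1}$. By \eqref{eq:KL}, $\E\mathcal I\le e(2+\E D(\pi(U')\|\nu))$ both for $U'=U_k$ and for $U'=U_{k-1}$. Hence, for either ordering $(U,U')$ of these two vectors,
\begin{equation}\label{eq:step}
\E\Phi_\lambda(U)\le\E\Phi_\lambda(U')+c_k\,\E D(\pi(U')\|\nu)+e_k .
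\end{equation}
Here $c_k=C\rho_J\Lambda_J^3/(n-k+t_J)$, and $e_k$ collects the remaining terms. Neither depends on $\lambda$ or $x$. By \eqref{eq:sum}, \eqref{eq:time} and $H_j\ge\log2$ for $j<J'$,
\[
\sum_kc_k\le C\rho_J\Lambda_J^4,\qquad\sum_ke_k\le C\Big(n\alpha+\rho_J\Lambda_J^4+\sum_{j\ge J}\rho_j\Lambda_j^4H_j\Big).
\]

Now let $\lambda\ge\theta_{J-1}+c_k$. Inserting $\pi(U')$ in the maximum that defines $\Phi_{\lambda-c_k}(U')$ shows that the right side of \eqref{eq:step} is at most $\E\Phi_{\lambda-c_k}(U')+e_k$. Chain these inequalities over $k$, in either direction. For every $\lambda>0$ and either ordering $(U,U')$ of $U_0,U_n$, we get
\[
\E\Phi_{\lambda+\theta_{J-1}+\sum_kc_k}(U)\le\E\Phi_{\lambda+\theta_{J-1}}(U')+\sum_ke_k .
\]
The lemma follows from \eqref{eq:cost} and the monotonicity of $F_\lambda$ in $\lambda$. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{pf:low}
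Let $\mu'(z)=1/(100n)$ for $z\ge1$, and let $N_z$ count the occurrences of $z$ in $S'$. The information constraint is inactive because $\log|\W|\le r$. Hence
\[
\D_1(r)=\frac\rho n\sum_{z=1}^k\E(N_z-n\mu(z))_+ .
\]
The same formula gives $\DG(r)$ if $N_z$ is replaced by a Gaussian variable with the same mean $0.01$ and the same variance, which lies in $[0.0099,0.01]$.

If $\mu(z)=1/(2n)$ for $z\ge1$, each term for the sample is at least $\E N_z/2=0.005$. Each Gaussian term is at most $\E(0.1g-0.49)_+<10^{-6}$, where $g\sim N(0,1)$. If $\mu=\mu'$, each term for the sample is at most $0.01$, while each Gaussian term is at least $\sqrt{0.0099/(2\pi)}>0.039$. \qed

\subsection{Proof of Theorem \ref{thm:rel}}\label{pf:rel}
As in Section \ref{pf:main}, fix $\nu$ and assume that $\W$ is finite. Write $\T=\T_r$ and $L=\log(en/r)$. We must show that
\begin{equation}\label{eq:goal}
|\T(Y_n/\sqrt n)-\T(G)|\le C\sqrt{r/n}\,L^6\,\Gamma(r).
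\end{equation}
The functional $\T$ is positively homogeneous. It is subadditive by data processing, and monotone in the convex order by Lemma \ref{lem:dual}.

\medskip\noindent\textbf{Step 1: entropy on $N$ points.}
Let $N=\lceil4n^2/r\rceil$. In this step, $\mathcal K$ and $H$ refer to an arbitrary training law supported on at most $N$ points, with $\mathcal Z$ replaced by that support. We claim that
\begin{equation}\label{eq:fat}
\Gamma(r)\ge c\rho\sqrt{\min\{\fat_\rho(\mathcal K),r\}}.
\end{equation}
Let $d=\fat_\rho(\mathcal K)$, and suppose first that $d\ge2$. Choose $k=\lfloor\min\{d/2,r\}\rfloor$ disjoint pairs $(z_i,z'_i)$ in a shattered set with level function $h$. Consider the Gaussian problem for the uniform law on these $2k$ points. The functions $u_i=\sqrt k(\mathbf 1_{z_i}-\mathbf 1_{z'_i})$ are orthonormal and centered. Let $\sigma_i$ be the sign of $\langle\xi,u_i\rangle$, so that $\E[\xi\mid\sigma]=\sqrt{2/\pi}\sum_i\sigma_iu_i$.

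By shattering, some $g^\sigma\in\mathcal K$ has $\sigma_i\langle g^\sigma-h,u_i\rangle\ge\rho/(2\sqrt k)$ for all $i$. Thus $\E\langle g^\sigma,\E[\xi\mid\sigma]\rangle\ge\rho\sqrt{k/(2\pi)}$. Up to a constant, $g^\sigma$ is a mixture of differences of two losses. Draw the two hypotheses from that mixture. Each carries at most $k\log2\le r$ nats about $\xi$, so by the symmetry of $\xi$ the expectation is at most $2\Gamma(r)$.

If $d=1$, some $g\in\mathcal K$ has $g(z)\ge\rho/2$ at one point and, being centered, $g(z')\le0$ at another. The same argument applies with $k=1$ and $g^\sigma=\sigma_1g$. This proves \eqref{eq:fat}.

If $\Gamma(r)=0$, then \eqref{eq:fat} shows that all differences of losses are constant, and there is nothing to prove. Otherwise let $\rho_*=C_1\Gamma(r)/\sqrt r$, where $C_1$ is a large universal constant. By \eqref{eq:fat}, $\fat_{4c_0\rho}(\mathcal K)\le r(\rho_*/\rho)^2$ for all $\rho\ge\rho_*$.

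Apply Lemma \ref{lem:RV} to the intersection of $\mathcal K$ with each ball of a $2\rho$-cover, recentered and divided by $4\rho$. The function $v\log^2(e^2N/v)$ increases on $(0,N]$. For $\rho=2^i\rho_*$ with $i\ge0$, we therefore get $H(\rho)-H(2\rho)\le Cr4^{-i}(L+i)^2$. Summing over the coarser scales gives
\begin{equation}\label{eq:H}
H(2^i\rho_*)\le Cr\,4^{-i}(L+i)^2,\qquad i\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 2: resampling.}
Let $X_1,X_2,\dots$ be independent copies of $X$, and let $\bar X$ be the mean of the first $N$. For $m\in\{n,2n\}$ let $Y^*_m=\sum_{i\le m}(X_{I_i}-\bar X)$, where the indices $I_i$ are independent and uniform on $\{1,\dots,N\}$. Given $X_1,\dots,X_N$, let $G^*$ be centered Gaussian with their empirical covariance.

Apply Lemma \ref{lem:key} to the empirical law of the underlying $N$ points, with $J=\lceil\log_2(m/r)\rceil$ and $\alpha=2^{-J}\rho_*$. By \eqref{eq:H}, $Y_m^*$ and $\sqrt m\,G^*$ are conditionally $(C\rho_*L^4,\,C\rho_*rL^6)$-close. These parameters are deterministic, so closeness survives averaging. By \eqref{eq:close},
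\begin{equation}\label{eq:boot}
|\T(Y_m^*)-\sqrt m\,\T(G^*)|\le C\sqrt r\,L^6\,\Gamma(r).
\end{equation}

\medskip\noindent\textbf{Step 3: removing the resampling.}
Realize $Y_m$ by using $X_{I_i}$ as its $i$-th summand when the index $I_i$ is new, and $X_{N+i}$ otherwise. Then $Y_m^*-Y_m=\sum_k\omega_kX_k$, where $\omega$ depends only on the indices. If $k\le N$ is drawn $n_k$ times, then $\omega_k=(n_k-1)_+-m/N$. Also $\omega_{N+i}=-1$ if $I_i$ is a repetition, and $\omega_{N+i}=0$ otherwise. Since $\E\sum_kn_k(n_k-1)\le m^2/N\le r$, we have $\E\|\omega\|_2^2\le3r$.

By symmetrization and Jensen's inequality, both $\pm\sum_k\omega_kX_k$ are dominated in the convex order by $\sqrt{\pi/2}\sum_k\omega_kg_k(X_k-X'_k)$. Here the $g_k$ are independent standard normals and the $X'_k$ are independent copies of $X$. Condition on $\Theta=(\omega,(X_k,X_k')_k)$. Let $G^\Theta$ be the Gaussian vector for the training law that puts mass $\omega_k^2/(2\|\omega\|_2^2)$ on each of the two points underlying $X_k$ and $X'_k$. By the law of total variance,
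\[
\sum_k\omega_k^2(X_k-X_k')(X_k-X_k')^\top\preceq4\|\omega\|_2^2\,\mathrm{Cov}(G^\Theta\mid\Theta).
\]
Consequently $\T(\pm(Y_m^*-Y_m))\le\sqrt{2\pi}\,\T(\|\omega\|_2G^\Theta)$.

Next, $\Gamma(u)\le\sqrt{1+u/r}\,\Gamma(r)$ for all $u\ge0$. To see this for $u>0$, write $\xi$ as a normalized sum of $\lceil u/r\rceil$ independent copies $\xi_i$. Then use $\sum_iI(W;\xi_i)\le u$ and the concavity of $u\mapsto\T_u$.

Take an admissible coupling for $\T(\|\omega\|_2G^\Theta)$, with $W$ generated from $\|\omega\|_2G^\Theta$ alone. By the chain rule, the conditional information $u(\Theta)$ between $W$ and $G^\Theta$ has mean at most $r$. The value of the coupling is at most
\[
\E\big[\|\omega\|_2\,\Gamma(u(\Theta))\big]\le\sqrt{2\,\E\|\omega\|_2^2}\ \Gamma(r)\le\sqrt{6r}\,\Gamma(r).
\]
Subadditivity now gives $|\T(Y_m^*)-\T(Y_m)|\le C\sqrt r\,\Gamma(r)$.

\medskip\noindent\textbf{Step 4: doubling the sample size.}
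The vector $G^*$ in \eqref{eq:boot} is the same for $m=n$ and $m=2n$. Hence
\[
|\T(Y_n/\sqrt n)-\T(Y_{2n}/\sqrt{2n})|\le C\sqrt{r/n}\,L^6\,\Gamma(r).
\]
Sum this over the sample sizes $n,2n,4n,\dots$; the sum of the right sides is of the same order as the first. For any coupling of $U$ and $U'$ we have $|\T(U)-\T(U')|\le\E\|U-U'\|_\infty$. The finite-dimensional central limit theorem, with bounded second moments, therefore gives $\T(Y_m/\sqrt m)\to\T(G)$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:range}}\label{pf:range}
Let $\mathcal Z=\mathbb N$, let $\W$ consist of its finite subsets, and let $\ell(w,z)=\mathbf 1[z\notin w]$. For the uniform law on $\{1,\dots,k\}$ we have $G_w=k^{-1/2}\sum_{z\in w,\,z\le k}(g_z-\bar g)$, where the $g_z$ are independent standard normals with average $\bar g$.

Include each $z\le k$ in $W$ independently with probability $(1+\tanh(ug_z))/2$. As $u\to0$, the information is at most $k(u^2/2+O(u^4))$, and $\E G_W=\sqrt k\,(1-1/k)(u/2+O(u^3))$. Letting $k\to\infty$ with $u\sim\sqrt{2r/k}$ gives $\overline\D_{\mathrm G}(r,0)\ge\sqrt{r/(2n)}$.

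By Theorem \ref{thm:old}, $\overline\D_1(r,0)$ is at most the largest total variation distance $\delta$ between two laws whose KL divergence is at most $r/n$. The refined Pinsker inequality (see \cite{FHT}) gives $2\delta^2+\frac49\delta^4\le r/n$. For $r\le n$ this implies $\delta\le(1-cr/n)\sqrt{r/(2n)}$. \qed

\subsection{Proof of Corollary \ref{cor:aux}}\label{pf:aux}
The generalization error is linear in the loss. Apply Theorem \ref{thm:main} to $\tilde\ell$. For $\ell-\tilde\ell$ we use the time-sharing argument of \cite{MGYA}. If $Q$ is an independent uniform index, then $I(W';Z'_Q)\le\frac1n\sum_iI(W';Z'_i)\le r/n$. Thus $(W',Z'_Q)$ is admissible for $\D_2^{\ell-\tilde\ell}(r/n)$. \qed

\end{document}
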